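\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Fl}{\hat F^{\mathrm{lin}}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title{Behavior of stochastic tree boosting in high dimension: greedy trees become linear in the vanishing learning rate asymptotic}
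\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient boosting with square loss and ordinary greedy regression trees of any fixed depth $d$. The covariates are independent signs, their number is proportional to the sample size, and none has a strong individual effect. We prove that, for small subsampling rates and vanishing learning rate, the boosting path is asymptotically that of a \emph{linear} $L^2$-boosting algorithm, built on the polynomial kernel of degree $d$. Without subsampling this is false. For additive models we deduce exact training and test error curves. Depth turns out to act as a ridge penalty: the limiting test error decreases for all time, while the training error tends to zero, if and only if $(2^d-1-d)/d$ is at least the noise-to-signal ratio. In case of equality, boosting approaches the Bayes risk for the Gaussian prior, which stumps do not reach at any stopping time.
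\end{abstract}

\noindent
\textbf{Keywords:} boosting, regression tree, subsampling, Gaussian approximation, random matrix, overfitting.\\
\textbf{Mathematics subject classification:} 62G08, 60J20, 60B20.

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} is usually run with three ingredients: greedy regression trees \citep{BFOS84}, a small learning rate, and a fresh subsample of the observations at each step \citep{F02}. Exact descriptions of its training and test error have mostly been obtained by giving up the first ingredient. \cite{BY03} replace the tree by a linear smoother. In that setting, \cite{DE20} show that the vanishing learning rate limit solves a linear differential equation, and that subsampling amounts to averaging the base learner. They name linearity as the main limitation of their analysis, since a greedy tree is neither linear nor continuous in the responses.

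We consider the algorithm with all three ingredients. Given a sample $(X_i,Y_i)_{1\le i\le n}$ with $p$ covariates, it is defined by
\begin{equation}\label{eq:boost}
\hat F^\lambda_0=\bar Y_n,\qquad \hat F^\lambda_{m+1}=\hat F^\lambda_m+\lambda\,\T(R_m,\xi_{m+1}),\quad m\ge0.
\end{equation}
Here $R_m=(Y_i-\hat F^\lambda_m(X_i))_{1\le i\le n}$ is the vector of residuals, $\xi_{m+1}$ is a subsample drawn at rate $s$, and $\T$ is the greedy tree of depth $d$ fitted on this subsample.

Even the role of $d$ is poorly understood. Depth is commonly read as the order of interaction in the model, so that stumps should be best for an additive target. \cite{BMW07} report the opposite in classification (see also \citealp{MW08}):
\begin{quote}
\textit{``It can easily be shown through simulation that boosted stumps often perform substantially worse than larger trees even when the true classification boundaries can be described by an additive function.''}
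\end{quote}

The purpose of this paper is to show that, in high dimension, the linear theory describes the tree algorithm \eqref{eq:boost} itself. When $p$ is proportional to $n$, the signal is spread over many covariates, and $s$ and $\lambda$ are small, the boosting path is close to the limit of \cite{DE20} for a linear learner with kernel
\[
K(x,x')=(1+x\cdot x'/p)^d,
\]
accelerated by a factor $\kappa\sim2\log p$. The approximation is uniform on the time scale over which the training sample is fitted, and it holds both in sample and out of sample. It yields exact error curves and a regression counterpart of the observation quoted above. To our knowledge, these are the first exact error curves for boosting with greedy trees in the proportional regime.

The closest earlier results modify the tree or replace it. \cite{DD21,DD22,DD26} obtain a nonlinear limit for trees with softmax splits, and its large sample theory in fixed dimension. \cite{UBP23} relate the end point of boosting to kernel ridge regression, for oblivious trees with noise added to the split scores. In the proportional regime, \cite{T26} gives exact errors for linear base learners and for a fixed number of greedy componentwise steps, while \cite{LS22} and \cite{SLL26} study interpolating limits over a fixed dictionary. Several ideas that we use are known. Subsampling smooths hard decisions \citep{BY02}. The nonlinear part of a kernel acts as a ridge penalty in high dimension \citep{EK10,LR20}, and \cite{WOBM17} argued informally that large trees fit noise locally in a similar way. The risks of ridge regression and of gradient flow are given by \cite{DW18} and \cite{AKT19}. Our contribution is the reduction of the greedy algorithm to the linear one.

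The results are asymptotic and limited to independent binary covariates and dense signals. They also require $s$ to tend to zero, although a negative power of $\log n$ is enough. We do not locate the exact threshold in $s$, and a fixed rate such as $s=1/2$ is not covered.

Section~\ref{sec:main} states the linearization (Theorem~\ref{thm:main}), its failure without subsampling (Proposition~\ref{prop:nosub}) and the underlying estimate on the mean tree (Proposition~\ref{prop:key}). Section~\ref{sec:err} gives the error curves (Theorem~\ref{thm:err}) and the overfitting criterion (Corollary~\ref{cor:over}), which Section~\ref{sec:num} illustrates. The proofs are in Section~\ref{sec:proofs}.

\section{Stochastic boosting with greedy trees}\label{sec:main}
\subsection{Framework}

\begin{assumption}\label{ass}
The observations are i.i.d.\ with $Y_i=f(X_i)+\varepsilon_i$, where $X_i$ is uniform on $\{-1,1\}^p$ and $p/n\to\gamma\in(0,\infty)$. The noise is independent of $X_i$ and has a fixed centered sub-Gaussian law with variance $\sigma^2>0$. The function $f=f_n$ has variance bounded in $n$ and, for some fixed $b_0$,
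\[
|f(x)-f(x')|\le(\log n)^{b_0}/\sqrt p\quad\text{whenever $x,x'$ differ in one coordinate.}
\]
\end{assumption}

No additive structure is assumed at this stage. The subsample is encoded by $\xi=(\xi_i)_{1\le i\le n}$ with i.i.d.\ Bernoulli$(s)$ entries, drawn afresh at each step.

For $y\in\mathbb R^n$, the tree $\T(y,\xi)$ is grown on the points $(X_i,y_i)$ with $\xi_i=1$. A node of depth less than $d$ is split along the covariate that most reduces the residual sum of squares, among those that are not constant on its points. Ties go to the smallest index, and a node with no such covariate is a leaf. Each leaf predicts the mean response of its points. If the subsample is empty, we set $\T=\bar y$.

We write $\langle y,y'\rangle_n=n^{-1}\sum_iy_iy_i'$ and $\|\cdot\|_n$ for the associated norm, and apply both to functions through their values at $X_1,\dots,X_n$. The $L^2$ norm for the uniform law on $\{-1,1\}^p$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|_2$. The $n\times p$ design matrix is $\X$. We set $J=\mathrm{Id}-\one\one^T/n$ and $\tilde Y=JY$.

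\subsection{The vanishing learning rate asymptotic}

Let $\kappa=\E\max_{j\le p}G_j^2\sim2\log p$, with $G_j$ i.i.d.\ standard Gaussian. Let $\K=(K(X_i,X_l))_{i,l\le n}$ and let $\bar K_i$ be the mean of its $i$th column. We define the linear base learner
\begin{equation}\label{eq:L}
Ly(x)=\bar y+\frac\kappa n\sum_{i=1}^n\big(K(x,X_i)-\bar K_i\big)(y_i-\bar y).
\end{equation}
Its vanishing learning rate limit in the sense of \cite{DE20} solves $F_t'=L(Y-F_t)$ with $F_0=\bar Y_n$. At time $t=\tau n/\kappa$, its residuals are $\rho_\tau=e^{-\tau J\K J}\tilde Y$ and it is equal to
\begin{equation}\label{eq:lin}
\Fl_\tau(x)=\bar Y_n+\sum_{i=1}^nw_{\tau,i}\big(K(x,X_i)-\bar K_i\big),\qquad w_\tau=\int_0^\tau\rho_u\,\rmd u.
\end{equation}
The corresponding number of trees is $m(\tau)=[\tau n/(\kappa\lambda)]$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and suppose Assumption~\ref{ass} holds. There are $c,A>0$, depending only on $d$ and $b_0$, such that, if
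\begin{equation}\label{eq:range}
n^{-c}\le s\le(\log n)^{-A},
\end{equation}
then for every $\tau_0>0$, as $n\to\infty$,
\[
\sup_{0<\lambda\le s^3}\Pb\Big(\sup_{\tau\le\tau_0}\Big\{\|\hat F^\lambda_{m(\tau)}-\Fl_\tau\|_n+\|\hat F^\lambda_{m(\tau)}-\Fl_\tau\|\Big\}>s^{4/5}\Big)\longrightarrow0.
\]
\end{theorem}

The bound is uniform as $\lambda\to0$. It therefore applies to every limit point of the tree algorithm for fixed $n$, and we do not need the limit to be unique.

\begin{remark}
The smoothing matrix of \eqref{eq:L} has trace $1+(2^d-1+o_{\Pb}(1))\kappa$. Each split thus counts for about $2\log p$ degrees of freedom, against one for a split chosen at random. Almost all of the linear learner is produced by the greedy search, in the sense of the search degrees of freedom of \cite{T15}.
\end{remark}

The linear behavior is due to subsampling. For $s=1$, it cannot be restored by any choice of learning rate or change of time.

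\begin{proposition}\label{prop:nosub}
Suppose Assumption~\ref{ass} holds with $f=0$, and let $s=1$. There is $\tau>0$ such that, with probability tending to one, no $\lambda\in(0,1]$ and $m\ge0$ satisfy both
\[
\|\hat F_m^\lambda-\Fl_\tau\|\le\tau^2\qquad\text{and}\qquad\max_{m'\le m}\min_{u\le\tau}\|\hat F^\lambda_{m'}-\Fl_u\|_n\le\tau^2.
\]
\end{proposition}

\subsection{The mean tree}

We write $x\lesssim y$ or $x=\Ot(y)$ if $|x|\le(\log n)^{A'}y$ for large $n$, with $A'$ depending only on $d$ and $b_0$. The constant $A$ is chosen last, so that $s^{1/100}$ times each of these logarithmic factors tends to zero. Let $\chi_I(x)=\prod_{j\in I}x_j$. For $F=\sum_IF_I\chi_I$, we set $|F|_1=\sum_{I\ne\emptyset}|F_I|$.

The randomness of the sample enters Theorem~\ref{thm:main} only through the following lemma.

\begin{lemma}\label{lem:design}
Under Assumption~\ref{ass}, the following hold with probability tending to one.
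\begin{enumerate}
\item[i)] $\|\X\|_{\rm op}=O(\sqrt n)$ and $\|\K-c_n\one\one^T-\mathbf H\|_{\rm op}=o(1)$ for some scalar $c_n$, where $\mathbf H=d\,\X\X^T/p+(2^d-1-d)\mathrm{Id}$.
\item[ii)] $\langle\chi_I,1\rangle_n\lesssim n^{-1/2}$ for $1\le|I|\le d$.
\item[iii)] $\|F\|\lesssim\|F\|_n+n^{-1/2}|F|_1$ for all $F$ of degree at most $d$.
\item[iv)] Uniformly in $\tau\le\tau_0$, the norm $\|\rho_\tau\|_n$ is bounded away from $0$ and $\infty$, $\|\rho_\tau\|_\infty\lesssim1$, and
\[
|\langle\rho_\tau,\chi_I\rangle_n|+|\langle\rho_\tau^2,\chi_I\rangle_n|\lesssim n^{-1/2},\qquad1\le|I|\le d+2.
\]
\end{enumerate}
\end{lemma}

The difficulty is that the mean tree is not close to $L$ on a useful neighborhood of the linear path. A small perturbation $e$ of the residuals, aligned with one covariate, makes that covariate win on almost every subsample. The next result shows that such departures are self-correcting. A single quantity $D$ bounds the departure from above and the restoring force from below.

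\begin{proposition}\label{prop:key}
Assume \eqref{eq:range}, fix a sample as in Lemma~\ref{lem:design}, and set $k=sn$ and $\eta=s^{5/6}$. Let $\rho=\rho_\tau$ with $\tau\le\tau_0$, let $e\in\mathbb R^n$ be centered with $\|e\|_n\le\eta$, and let $\T=\T(\rho+e,\xi)$. There is $D=D(\rho,e)\ge0$ such that, uniformly in $\tau$ and $e$,
\begin{enumerate}
\item[i)] $k\langle\E_\xi\T-L\rho,e\rangle_n\ge D-\Ot(s^{17/6})$;
\item[ii)] $\sqrt k\,|\E_\xi\T-L\rho|_1\lesssim D+\sqrt D+s^{3/2}$;
\item[iii)] $k\,\E_\xi\|\T\|_\infty^2+k|\langle\E_\xi\T,1\rangle_n|\lesssim1+D$.
\end{enumerate}
\end{proposition}

\section{Training and test error}\label{sec:err}

We now take an additive regression function, which on $\{-1,1\}^p$ has the form $f(x)=\theta_0+\theta\cdot x$. Let $\nu$ be the Marchenko--Pastur law with ratio $\gamma$, that is, the limiting spectral law of $\X^T\X/n$. Set
\[
\Lambda_d=\gamma\,\frac{2^d-1-d}d,\qquad g_\tau(z)=\frac{1-e^{-\tau d(z+\Lambda_d)/\gamma}}{z+\Lambda_d},
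\]
with extension by continuity when the denominator vanishes.

\begin{theorem}\label{thm:err}
Suppose Assumption~\ref{ass} and \eqref{eq:range} hold, $\lambda\le s^3$, and $f$ is additive with $|\theta|_2^2\to\vartheta^2>0$. In probability and uniformly on compact sets of $\tau$, the training error $\|Y-\hat F^\lambda_{m(\tau)}\|_n^2$ and the test error $\sigma^2+\|f-\hat F^\lambda_{m(\tau)}\|^2$ converge to
\begin{align*}
\mathrm{err}_{train}(\tau)&=e^{-2\tau(2^d-1-d)}\Big((1-\gamma)\sigma^2+\int(\vartheta^2z+\gamma\sigma^2)e^{-2\tau dz/\gamma}\,\nu(\rmd z)\Big),\\
\mathrm{err}_{test}(\tau)&=\sigma^2+\int\Big(\vartheta^2\big(1-zg_\tau(z)\big)^2+\gamma\sigma^2zg_\tau(z)^2\Big)\nu(\rmd z).
\end{align*}
\end{theorem}

Let $\Lambda_*=\gamma\sigma^2/\vartheta^2$ and $\mathrm{err}_*=\sigma^2+\gamma\sigma^2\int(z+\Lambda_*)^{-1}\nu(\rmd z)$. This is the limiting test error of ridge regression with the optimal penalty $\Lambda_*$. For Gaussian noise and $\theta\sim\mathcal N(0,\vartheta^2\mathrm{Id}/p)$, that estimator is the posterior mean, so $\mathrm{err}_*$ is the limiting Bayes risk \citep{DW18}.

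\begin{corollary}\label{cor:over}
The curves of Theorem~\ref{thm:err} have the following properties.
\begin{enumerate}
\item[i)] For $d\ge2$ and $\tau\to\infty$, the training error tends to $0$ and the test error tends to that of ridge regression with penalty $\Lambda_d$.
\item[ii)] The test error is strictly decreasing on $[0,\infty)$ if
\begin{equation}\label{eq:crit}
(2^d-1-d)/d\ \ge\ \sigma^2/\vartheta^2,
\end{equation}
and is eventually strictly increasing otherwise. In particular, stumps always overfit.
\item[iii)] If equality holds in \eqref{eq:crit}, then $\mathrm{err}_{test}(\tau)\to\mathrm{err}_*$. For stumps, $\inf_\tau\mathrm{err}_{test}(\tau)>\mathrm{err}_*$.
\end{enumerate}
\end{corollary}

Here $n\to\infty$ is taken before $\tau\to\infty$. By a diagonal argument, the limits in i) and iii) are attained by the algorithm along some sequence $\tau_n\to\infty$.

\section{Numerical illustration}\label{sec:num}

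We evaluate the limiting formulas for $\gamma=1$; no simulation is involved. With $q=(1+4/\Lambda)^{1/2}$, one has $\int(z+\Lambda)^{-1}\nu(\rmd z)=(q-1)/2$. Differentiating in $\Lambda$ and taking $\Lambda=\Lambda_d$ gives
\[
\mathrm{err}_{test}(\infty)-\sigma^2=\frac{\vartheta^2}q+\sigma^2\frac{(q-1)^2}{4q}.
\]
The table shows this excess error for $\vartheta^2=1$. The training error tends to zero in every case.

\begin{center}
\begin{tabular}{c|cccccc|c}
$\sigma^2$&$d=1$&$d=2$&$d=3$&$d=4$&$d=5$&$d=6$&$\mathrm{err}_*-\sigma^2$\\\hline
$1/2$&$\infty$&\textbf{0.500}&0.563&0.664&0.762&0.843&0.500\\
$4/3$&$\infty$&0.778&\textbf{0.667}&0.707&0.779&0.849&0.667\\
$3$&$\infty$&1.333&0.875&\textbf{0.792}&0.813&0.862&0.791
\end{tabular}
\end{center}

The target has no interactions, yet the best depth increases with the noise. The proof of Theorem~\ref{thm:err} explains why. The interaction terms of the predictor absorb part of each training residual, but they are spread over so many monomials that they vanish at a new point.

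\section{Proofs}\label{sec:proofs}

A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. An event is \emph{overwhelming} if its complement has negligible probability. We take only polynomially many unions and sums, and we omit negligible additive terms. Constants in $O(\cdot)$ may depend on all fixed parameters.

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
\textit{Points i) and ii).} The bound on $\|\X\|_{\rm op}$ is standard, and ii) follows from Hoeffding's inequality. For a smooth function $\phi$, Theorem~2.1 of \cite{EK10} states in our setting that the matrix $(\phi(X_i\cdot X_l/p))_{i,l}$ equals
\[
c_n\one\one^T+\phi'(0)\X\X^T/p+(\phi(1)-\phi(0)-\phi'(0))\mathrm{Id}
\]
up to $o_{\Pb}(1)$ in operator norm. This gives i).

\medskip\noindent\textit{Point iii).} For $F$ of degree at most $d$, Theorems~9.22 and~9.23 of \cite{OD14} state that
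\begin{equation}\label{eq:hyper}
\|F\|\le e^d\,\E|F(X)|,\qquad\Pb(|F(X)|>t\|F\|)\le e^{-dt^{2/d}/(2e)}\ \text{ for }t\ge(2e)^{d/2}.
\end{equation}
By symmetrization and contraction, the supremum of $\E|F(X)|-\langle|F|,1\rangle_n$ over $\sum_I|F_I|\le1$ is $\Ot(n^{-1/2})$ with probability tending to one. Hence $\|F\|\le e^d\|F\|_n+\Ot(n^{-1/2})(|F|_1+|F_\emptyset|)$. The last term is absorbed because $|F_\emptyset|\le\|F\|$.

\medskip\noindent\textit{Point iv).} By the bounded differences inequality, $Y_i-\E Y_i$ is sub-Gaussian with parameter $\Ot(1)$. So, with probability tending to one, $\|\tilde Y\|_\infty\lesssim1$ and $\|\tilde Y\|_n^2=\mathrm{Var}(Y_1)+o(1)$. We can expand
\begin{equation}\label{eq:Kexp}
K(x,x')=\sum_{|I|\le d}k_I\chi_I(x)\chi_I(x'),\qquad0\le k_I=O(p^{-|I|}),
\end{equation}
with $k_{\{j\}}=d/p+O(p^{-2})$. Thus $J\K J$ is positive semidefinite, and it is bounded by i). This proves the claim on $\|\rho_\tau\|_n$. The estimates below are overwhelming at each fixed time and extend to $[0,\tau_0]$ through a grid of polynomially small mesh.

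First remove observation $i$. Let $J_i$ be the orthogonal projection on centered vectors vanishing at $i$. Then $\rho^{[i]}_u=e^{-uJ_i\K J_i}J_iY$ is independent of $X_i$, and so is the polynomial $P_u=\sum_l\rho^{[i]}_{u,l}K(\cdot,X_l)$. Since $|(J-J_i)y|_2\le2|y_i-\bar y|$, variation of constants gives
\[
|\rho_{\tau,i}|\le|\rho_\tau-\rho_\tau^{[i]}|_2\le2|\tilde Y_i|+2\int_0^\tau|P_u(X_i)-\langle P_u,1\rangle_n|\,\rmd u.
\]
The vector $\rho_u^{[i]}$ is centered. Hence i) gives $\langle P_u,1\rangle_n=O(1)$, and \eqref{eq:Kexp} gives $\|P_u\|^2\le O(1/p)\,\rho_u^{[i]}\cdot\K\rho_u^{[i]}=O(1)$. By \eqref{eq:hyper}, $P_u(X_i)\lesssim1$. Therefore $\|\rho_\tau\|_\infty\lesssim1$.

Next remove covariate $j$. Define $\K^{(j)}$ by dropping the $j$th term of each inner product, $Y^{(j)}$ by setting $x_j=1$ in $f$, and $\rho_u^{(j)}=e^{-uJ\K^{(j)}J}JY^{(j)}$. These are independent of column $j$, and $|Y-Y^{(j)}|_2\lesssim1$. The $(i,l)$ entry of $\K-\K^{(j)}$ is $p^{-1}X_{ij}X_{lj}a_{il}+O(p^{-2})$, with $a_{il}$ bounded and independent of column $j$. By Hoeffding's inequality, every entry of $(\K-\K^{(j)})\rho_u^{(j)}$ is $\Ot(n^{-1/2})$. Variation of constants gives $|\rho_\tau-\rho_\tau^{(j)}|_2\lesssim1$.

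For $I\ni j$, replacing $\rho_\tau$ by $\rho_\tau^{(j)}$ thus changes both inner products in iv) by $\Ot(n^{-1/2})$. After the replacement, they are $\Ot(n^{-1/2})$ by Hoeffding's inequality in column $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Probabilities now refer to $\xi$ and to auxiliary Gaussian variables. Set $r=\rho+e$ and
\[
a=\sqrt{2\log p},\quad\omega=\sqrt s\,\eta=s^{4/3},\quad\beta=10^{-3}/d,\quad\beta'=2^{-d}\beta/24,\quad c=\beta'/3.
\]
Then $n^{-\beta'}\le s^3$ and $k\ge n^{9/10}$.

\medskip\noindent\textit{Step 1: scores.}
A \emph{cell} $C$ of depth $\ell$ is a subcube with $\ell$ fixed coordinates. A \emph{split} is a pair $\alpha=(C,j)$ with $\ell<d$ and $j$ free in $C$. We put $h_\alpha=2^{\ell/2}1_Cx_j$.

Let $\mathcal B=\{i:|r_i|>n^{1/4}\}$. On $\mathcal B$ we have $|r_i|\le2|e_i|$, so $\sum_{\mathcal B}r_i^2\le4\eta^2n$. Let $r^\flat$ be $r$ with these entries set to zero, and let $v^2=(1-s)\|r^\flat\|_n^2$, which is bounded away from $0$ and $\infty$. Define
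\[
Z_\alpha=\frac1{v\sqrt k}\sum_i\xi_ir_ih_\alpha(X_i)=W_\alpha+u_\alpha+\delta_\alpha,
\]
where
\begin{gather*}
W_\alpha=\frac1{v\sqrt k}\sum_i(\xi_i-s)r_i^\flat h_\alpha(X_i),\qquad\delta_\alpha=\frac{\sqrt k}v\langle e,h_\alpha\rangle_n,\\
u_\alpha=\frac{\sqrt k}v\langle\rho,h_\alpha\rangle_n+\zeta_\alpha,\qquad\zeta_\alpha=\frac1{v\sqrt k}\sum_{i\in\mathcal B}(\xi_i-s)r_ih_\alpha(X_i).
\end{gather*}
The first term of $u_\alpha$ is $\Ot(\sqrt s)$ by Lemma~\ref{lem:design}. Hoeffding's inequality gives $\max|\zeta_\alpha|\lesssim\eta/\sqrt s=s^{1/3}$ on an overwhelming event. Symmetrization gives $\E\max\zeta_\alpha^2\lesssim k^{-1}s\sum_{\mathcal B}r_i^2\lesssim\eta^2$. So $U=\max|u_\alpha|$ satisfies
\begin{equation}\label{eq:U}
\E U^6\lesssim s^3.
\end{equation}
The bound on $\|\X\|_{\rm op}$ gives, in every cell,
\begin{equation}\label{eq:delta}
p^{-1}\sum_j\delta_{C,j}^2=O(\omega^2).
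\end{equation}
Call $\alpha$ \emph{loud} if $|\delta_\alpha|>\beta a$, and \emph{quiet} otherwise. In every cell the proportion of loud splits is $O(\omega^2)$.

Let $N_C$ be the number of subsampled points in $C$, let $S_C$ be the sum of their residuals, and let $\bar x_\alpha$ be their mean $j$th coordinate. The split $\alpha$ adds $b_\alpha1_C(x_j-\bar x_\alpha)$ to the fit and reduces the sum of squares by $N_C(1-\bar x_\alpha^2)b_\alpha^2$, where
\[
b_\alpha=\frac{2^{-\ell/2}v\sqrt k\,Z_\alpha-\bar x_\alpha S_C}{N_C(1-\bar x_\alpha^2)}.
\]
By Lemma~\ref{lem:design} ii) and the inequalities of Bernstein and Hoeffding, there is an overwhelming event $\Omega$ on which
\[
N_C=2^{-\ell}k+\Ot(\sqrt k),\quad\bar x_\alpha\lesssim k^{-1/2},\quad W_\alpha\lesssim1,\quad U\lesssim s^{1/3},\quad\sum_i\xi_ir_i\lesssim\sqrt k.
\]
The indicator $1_C$ is a bounded combination of $1$ and of the $h_\alpha$ along any sequence of splits leading to $C$. Hence $S_C\lesssim\sqrt k(1+M_C)$, where $M_C$ is the largest $|\delta_\alpha|$ along this sequence. It follows that, on $\Omega$, the greedy rule in $C$ maximizes a criterion of the form
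\begin{equation}\label{eq:pert}
|Z_{C,j}|+\Ot\big(k^{-1/2}(1+M_C)\big).
\end{equation}
The error is always $\Ot(\eta)$, and it is $\Ot(k^{-1/2})$ after quiet splits.

Let $\cT$ be the set of selected splits and $M=\max_{\alpha\in\cT}|\delta_\alpha|$. On $\Omega$,
\begin{equation}\label{eq:tree}
\T=\bar r_\xi+\frac v{\sqrt k}\Big(\sum_{\alpha\in\cT}Z_\alpha h_\alpha+\mathcal R\Big),
\end{equation}
where $\mathcal R$ is a combination of $1$ and $(h_\alpha)_{\alpha\in\cT}$ with coefficients $\Ot(k^{-1/2}(1+M))$. The subsample mean $\bar r_\xi$ has expectation zero by exchangeability.

In Steps 2 to 5, we condition on $(\xi_i)_{i\in\mathcal B}$, so that $\mu=u+\delta$ is fixed. Discarding a set of negligible probability, we may assume that $U\lesssim s^{1/3}$ and that $\Omega$ is conditionally overwhelming. The complement of $\Omega$ can be ignored, since trees and scores are polynomially bounded.

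\medskip\noindent\textit{Step 2: Gaussian comparison.}
We use a multiplicative form of the smooth maximum method of \cite{C05} and \cite{CCK13}. A \emph{branch} is a sequence $C_0\supset\dots\supset C_\ell$, with $\ell<d$, where $C_0$ is the whole cube and $C_{b+1}$ is a half of $C_b$ along a coordinate $j_b$. Its \emph{type} is the list of signs of these halves. There are $O(1)$ types. We index the splits of the cells of a branch by $(b,j)$.

Let $\Sigma$ be the covariance of $W$ on the branch and $\Delta_I=\langle(r^\flat)^2,\chi_I\rangle_n$. Expanding $h_\alpha h_{\alpha'}$ in monomials gives
\begin{equation}\label{eq:cov}
\Sigma_{(b,j),(b',j')}=2^{-|b-b'|/2}1_{\{j=j'\}}+O\Big(\sum_{\emptyset\ne I\subset\{j_0,\dots,j_{\ell-1},j,j'\}}|\Delta_I|\Big).
\end{equation}
By Lemma~\ref{lem:design} iv), $\Delta_I\lesssim\eta$. Moreover,
\[
\sum_{j\notin I}\Delta_{I\cup\{j\}}^2\le n^{-2}\|\X\|_{\rm op}^2\sum_i(r^\flat_i)^4=O(\sqrt n).
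\]
So the average of $|\Delta_I|$ over the sets of any given positive size is $O(n^{-1/4})$.

Consider $O(p)$ affine forms $l_q$ whose linear parts have $\ell^1$ norm at most $2$. Write $Q^t=\{z:l_q(z)\le t\text{ for all }q\}$ and $Q=Q^0$. For $(\log n)^4\le B\le n^{1/20}$, the smoothing of $Q$ is
\[
w(z)=\Big(1+\sum_qe^{Bl_q(z)}\Big)^{-1}.
\]
With $t=(\log n)^2/B$, we have $1_{Q^{-t}}\le w\le1_{Q^t}$ up to negligible terms. For $i\le3$, the absolute values of the partial derivatives of order $i$ sum to $O(B^iw)$. Also $w(z+y)\le e^{2B\|y\|_\infty}w(z)$.

Replace the variables $\xi_i-s$ in $W$ one at a time by Gaussians of the same variance. By Taylor's formula and the last two properties, each replacement multiplies $\E w(\mu+W)$ by $1+O(B^3s|r_i^\flat|^3k^{-3/2})$. These errors sum to $O(B^3n^{1/4}k^{-1/2})$. Therefore
\begin{equation}\label{eq:lind}
\E w(Z)=\big(1+O(n^{-1/20})\big)\,\E w(\mu+G_\Sigma),\qquad G_\Sigma\sim\mathcal N(0,\Sigma).
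\end{equation}
For another covariance $\Sigma'$ and $\Sigma_x=x\Sigma+(1-x)\Sigma'$, Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac{\rmd}{\rmd x}\E w(\mu+G_{\Sigma_x})=\frac12\sum_{\alpha,\alpha'}(\Sigma-\Sigma')_{\alpha\alpha'}\,\E\,\partial_\alpha\partial_{\alpha'}w(\mu+G_{\Sigma_x}).
\end{equation}

\medskip\noindent\textit{Step 3: loud splits.}
Take $B=(\log n)^4$, so that $t=(\log n)^{-2}$. Let $G=(G_{b,j})$ be Gaussian with covariance the first term of \eqref{eq:cov}. Its columns are independent and its law does not depend on the branch. For this choice of $\Sigma'$, the right side of \eqref{eq:interp} is $\Ot(\eta)\,\E w$. Applying \eqref{eq:lind} to the smoothing of $Q^t$, we get
\begin{equation}\label{eq:crude}
\Pb(Z\in Q)\le2\,\Pb(\mu+G\in Q^{2t}).
\end{equation}
We deduce two facts.

(a) \emph{On an overwhelming event, every cell has a quiet split with $|Z_\alpha|>(1-\beta')a+1$.} Indeed, $|\mu_\alpha+G_\alpha|$ is stochastically larger than $|G_\alpha|$. By \eqref{eq:crude}, the failure probability in one cell is at most $2\Pb(|G_\alpha|\le(1-\beta')a+2)^{p/2}$, which is negligible. By \eqref{eq:pert}, all selected splits then have $|Z_\alpha|\ge(1-\beta')a$.

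(b) \emph{With probability $1-O(n^{-\beta'})$, we have $|W_\alpha|\le(1+\beta')a$ for all $\alpha\in\cT$.} Fix a type and a coordinate $j$. Suppose the tree follows a branch of this type, with score signs $\varsigma_0,\dots,\varsigma_{\ell-1}$, and the bound fails at $(C_\ell,j)$. Then, for one choice of sign,
\[
\pm W_{\ell,j}\ge(1+\beta')a,\qquad\varsigma_bZ_{b,j_b}\ge|Z_{b,j'}|-t\quad(b<\ell,\ j'\notin\{j_0,\dots,j_b,j\}).
\]
Apply \eqref{eq:crude} to this polyhedron. For $\mu+G$, the first condition involves only column $j$. It is independent of the others and has probability at most $p^{-1-\beta'}$.

The other conditions now have slack $3t$, which is removed by shifting each $G_{b,j_b}$ by $3t\varsigma_b$. This changes the Gaussian density by a factor $1+O(t\log n)$, unless a coordinate exceeds $\log n$ in absolute value. Without slack, the events for different $(j_b,\varsigma_b)_{b<\ell}$ are almost surely disjoint. The sum over branches and signs is thus $O(p^{-1-\beta'})$. Summing over $j$ and types proves (b).

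Let $\cT'$ be the set of splits selected when only quiet ones are allowed, and put
\[
\Psi=\sum_{\alpha\in\cT}Z_\alpha\delta_\alpha,\qquad\Psi'=\sum_{\alpha\in\cT'}(Z_\alpha\delta_\alpha)\wedge2,\qquad D_1=\E[M^21_{\{M>\beta a\}}].
\]
On $\Omega$ we have $Z_\alpha-\delta_\alpha\lesssim1$, hence $\Psi\ge M^2/2-\Ot(1)$. Also $\Psi'\le2^{d+1}$. If $M\le\beta a$, then $\cT=\cT'$ and $\Psi\ge\Psi'$.

Suppose $M>\beta a$ and the events in (a) and (b) hold. A selected split with $Z_\alpha\delta_\alpha<0$ satisfies $|Z_\alpha|+|\delta_\alpha|\le(1+2\beta')a$. So it has $|\delta_\alpha|\le3\beta'a$ and $Z_\alpha\delta_\alpha\ge-6\beta'a^2$. In particular, a loud selected split has $Z_\alpha\delta_\alpha\ge\beta a^2/2$. Thus $\Psi\ge\beta a^2/4$, and $M^2\lesssim\Psi/2\le\Psi-\Psi'$. When (b) fails, we still have $\Psi-\Psi'\ge M^2/2-\Ot(1)$. Altogether, for some $A'$,
\begin{equation}\label{eq:loud}
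\E\Psi\ge\E\Psi'+(\log n)^{-A'}D_1-\Ot(s^3).
\end{equation}

\medskip\noindent\textit{Step 4: quiet splits.}
Let $Z^*_\alpha\sim\mathcal N(\mu_\alpha,1)$ be independent. Let $\cT^*$ be the tree that selects in each node the quiet split with largest $|Z^*_\alpha|$. We claim that, uniformly over $\Ot(1)$-Lipschitz functions with $\psi_\alpha(0)=0$,
\begin{equation}\label{eq:tv}
\E\sum_{\alpha\in\cT'}\psi_\alpha(Z_\alpha)-\E\sum_{\alpha\in\cT^*}\psi_\alpha(Z_\alpha^*)\lesssim n^{-1/30}.
\end{equation}

Fix $y\ge0$. A \emph{configuration} is a branch with a last coordinate $j_\ell$ and signs $\varsigma_0,\dots,\varsigma_\ell$, such that all the splits $(b,j_b)$ are quiet. We call these splits winners. Let $Q$ be defined by
\[
\varsigma_bz_{b,j_b}\ge|z_{b,j}|\ \ (j\ne j_b\text{ quiet}),\qquad\varsigma_bz_{b,j_b}\ge(1-\beta)a\ \ (b\le\ell),\qquad\varsigma_\ell z_{\ell,j_\ell}\ge y.
\]
Let $E$ be the event that $\cT'$ contains the winners, with these score signs and with $|Z_{\ell,j_\ell}|\ge y$. Define $E^*$ likewise for $\cT^*$. It suffices to show that $|\Pb(E)-\Pb(E^*)|$ sums to $O(n^{-1/30})$ over configurations. Indeed, quiet scores are $\Ot(1)$ on an overwhelming event, so \eqref{eq:tv} follows by integrating against $\psi_\alpha'$ in $y$.

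Take $B=n^{1/20}$. By \eqref{eq:pert} and (a), up to negligible events,
\[
\{Z\in Q^{-t}\}\subset E\subset\{Z\in Q^t\},\qquad E^*=\{Z^*\in Q\}.
\]
So $\Pb(E)$ lies between the two values of $\E w(Z)$ obtained by smoothing $Q^{\pm2t}$. The sets $Q^{\pm3t}$ are translates of $Q$ along the winners. For either smoothing, this gives $\E w(Z^*)=(1+O(t\log n))\Pb(E^*)$. The probabilities $\Pb(E^*)$ sum to $O(1)$. In view of \eqref{eq:lind}, it remains to sum the absolute value of \eqref{eq:interp}, with $\Sigma'=\mathrm{Id}$, over configurations.

Direct differentiation gives $|\partial_\alpha\partial_{\alpha'}w|\le O(B^2)\,w\min(1,\sum_qe^{Bl_q})$, where the sum runs over the constraints involving $\alpha$. The same holds with $\alpha'$. Hence this derivative is negligible unless the winners, $\alpha$ and $\alpha'$ all have $|z|\ge(1-\beta)a-1$. As these splits are quiet, the corresponding coordinates of $G_{\Sigma_x}$ must then exceed $(1-3\beta)a$ in absolute value.

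Let $H$ be the set of covariates used by the winners, $\alpha$ and $\alpha'$. Then $|H|\le d+2$, and each $H$ arises from $O(1)$ choices of a configuration and a pair $(\alpha,\alpha')$. Keep one coordinate for each covariate in $H$. By \eqref{eq:cov} their covariance is $\mathrm{Id}+o(1)$, so the probability of the last event is at most $p^{-|H|(1-7\beta)}$.

If $\alpha\ne\alpha'$ use the same covariate, keep both. Their correlation is at most $2^{-1/2}+o(1)$ in absolute value, and $2/(1+2^{-1/2})>7/6$. The probability is then at most $p^{-(|H|+1/6)(1-7\beta)}$. We use this bound for the first term of \eqref{eq:cov}. For the second term, we use the previous bound and the average size of $|\Delta_I|$. The total is
\[
O\big(B^2p^{7\beta(d+3)}(p^{-1/6}+n^{-1/4})\big)=O(n^{-1/30}),
\]
which proves \eqref{eq:tv}.

\medskip\noindent\textit{Step 5: the Gaussian tree.}
Fix a cell $C$, drop it from the indices, and let $\mathcal J$ be its set of quiet coordinates. Let $\hat\jmath$ maximize $|Z_j^*|$ over $\mathcal J$, and put
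\[
\pi_j=\Pb(\hat\jmath=j),\quad\kappa_j=\E[(Z_j^*)^2;\hat\jmath=j],\quad D_C=\sum_j\pi_j\delta_j^2,\quad V=U^2+\omega^2+D_C.
\]
Let $\Phi_\mu$ be the distribution function of $|\mathcal N(\mu,1)|$ and $\phi_\mu=\Phi_\mu'/\Phi_\mu$. The pair $(\hat\jmath,|Z^*_{\hat\jmath}|)$ has density $\phi_{\mu_j}(z)\Pi(z)$, with $\Pi=\prod_{j\in\mathcal J}\Phi_{\mu_j}$. Only $z\in[a/2,\log n]$ contributes. There, for quiet $j$,
\[
\frac{\phi_0(z)}{\phi_{\mu_j}(z)}=\frac{\Phi_{\mu_j}(z)}{\Phi_0(z)}\,\frac{e^{\mu_j^2/2}}{\cosh(\mu_jz)}=1+\Ot(\mu_j^2).
\]
This is Taylor's formula if $|\mu_j|z\le1$. Otherwise $1\lesssim\mu_j^2$, and the ratio is at most $2$ because $|\mu_j|\le z$.

Let $\bar\pi$ and $\bar\kappa$ be the integrals of $\phi_0\Pi$ and $z^2\phi_0\Pi$ over this interval. We obtain
\begin{equation}\label{eq:flat}
|\pi_j-\bar\pi|+|\kappa_j-\bar\kappa|\lesssim(U^2+\delta_j^2)\pi_j\ \ (j\in\mathcal J),\qquad|p\bar\pi-1|+|p\bar\kappa-\kappa|\lesssim V.
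\end{equation}
The first bound is immediate, and summing it gives the bound on $p\bar\pi$. For $p\bar\kappa$, note that $|\mathcal J|\phi_0\Pi$ has mass $1-\Ot(V)$ and lies below $|\mathcal J|\phi_0\Phi_0^{|\mathcal J|}$. The latter is the density of the maximum of $|\mathcal J|$ absolute standard Gaussians. By exchangeability, its second moment lies between $\kappa|\mathcal J|/p$ and $\kappa$.

Given $\hat\jmath=j$ and $|Z_j^*|=z$, the sign of $Z^*_j$ has mean $\tanh(z\mu_j)$. Since $zU\le1$, the conditional expectation of $(Z_j^*\delta_j)\wedge2$ is at least
\begin{equation}\label{eq:tanh}
z^2u_j\delta_j+\delta_j^2/a^2-z^4U^3|\delta_j|.
\end{equation}
To check this, put $y=z|\delta_j|$. If $y\le2$, the expectation is $z\delta_j\tanh(zu_j+z\delta_j)$, and we use $|\tanh x-x|\le|x|^3$ and $\tanh'\ge\cosh^{-2}3$ on $[-3,3]$. If $y>2$, it is at least $2-(2+y)e^{-2(y-1)}\ge1$, whereas \eqref{eq:tanh} is at most $\beta^2+o(1)$.

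By \eqref{eq:flat} and \eqref{eq:delta}, with sums over all free coordinates,
\[
\sum_j(\kappa_j-\kappa/p)u_j\delta_j\lesssim U\big(U^2\sqrt{D_C}+D_C\big)+VU\omega+U\omega^2.
\]
The last term accounts for the loud coordinates. We integrate \eqref{eq:tanh} and use Young's inequality and $U\lesssim s^{1/3}$. With $\mathcal E=U^6+U^3\omega+U\omega^2$, this gives
\begin{equation}\label{eq:cell1}
\E[(Z^*_{\hat\jmath}\delta_{\hat\jmath})\wedge2]\ge\frac\kappa p\sum_ju_j\delta_j+\frac{D_C}{2a^2}-\Ot(\mathcal E).
\end{equation}
Similarly, $z\tanh(z\mu_j)=z^2u_j+\Ot(|\delta_j|+U^3)$ and $D_C\lesssim1$, so
\begin{equation}\label{eq:cell2}
\sum_j\Big|\E[Z_j^*;\hat\jmath=j]-\frac\kappa pu_j\Big|\lesssim\sqrt{D_C}+U^3+U\omega^2.
\end{equation}

Let $\pi(C)$ be the probability that $C$ is a node of $\cT^*$, and let $D_2=\sum_C\pi(C)D_C$. That event is independent of the scores in $C$. For a tree with uniformly random splits, the corresponding probability is $\pi_0(C)=\binom p\ell^{-1}$. By \eqref{eq:flat}, the law of $\hat\jmath$ is within $\Ot(V)$ of uniform in total variation. Coupling the two trees node by node gives
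\[
\sum_C|\pi(C)-\pi_0(C)|\lesssim U^2+\omega^2+D_2.
\]
We multiply \eqref{eq:cell1} and \eqref{eq:cell2} by $\pi(C)$ and sum. We then replace $\pi$ by $\pi_0$ in the linear terms, which in every cell are $\Ot(U\omega)$ and $\Ot(U)$ respectively. With $q_\alpha=\kappa\pi_0(C)/p$, we get
\begin{gather}
\E\sum_{\alpha\in\cT^*}(Z^*_\alpha\delta_\alpha)\wedge2\ge\sum_\alpha q_\alpha u_\alpha\delta_\alpha+\frac{D_2}{4a^2}-\Ot(\mathcal E),\label{eq:ideal1}\\
\sum_\alpha\big|\E[Z_\alpha^*;\alpha\in\cT^*]-q_\alpha u_\alpha\big|\lesssim\sqrt{D_2}+U^3+U\omega^2.\label{eq:ideal2}
\end{gather}

\medskip\noindent\textit{Step 6: conclusion.}
We now average over $(\xi_i)_{i\in\mathcal B}$. The $\zeta_\alpha$ are centered, and \eqref{eq:U} gives $\E\mathcal E\lesssim s^{17/6}$ and $\E[U^3+U\omega^2]\lesssim s^{3/2}$. Put
\[
\bar D=\E[D_1+D_2],\qquad L_0\rho=\sum_\alpha q_\alpha\langle\rho,h_\alpha\rangle_nh_\alpha,
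\]
and note that $\E M^2\lesssim1+\bar D$. Since $e$ is centered, \eqref{eq:tree} gives $k\langle\T,e\rangle_n=v^2\Psi+\Ot(k^{-1/2}(1+M^2))$. Then \eqref{eq:loud}, \eqref{eq:tv} and \eqref{eq:ideal1} prove i) for $L_0$, with $D=(\log n)^{-A''}\bar D$ and $A''$ large enough.

Point ii) for $L_0$ follows from \eqref{eq:tree}, because $|h_\alpha|_1=O(1)$. Replacing $\cT$ by $\cT'$ costs $\Ot(\bar D)$, and we then apply \eqref{eq:tv} with $\psi_\alpha(z)=\pm z$ and \eqref{eq:ideal2}. Point iii) follows from \eqref{eq:tree}, $\E\bar r_\xi=0$ and $\langle h_\alpha,1\rangle_n\lesssim n^{-1/2}$.

It remains to compare $L_0$ with $L$. Put $y_j=x_jx_j'$ and $\bar y=x\cdot x'/p$. Then
\[
\frac1\kappa\sum_\alpha q_\alpha h_\alpha(x)h_\alpha(x')=\sum_{\ell<d}\frac{p-\ell}p\,\E\Big[y_{j_\ell}\prod_{b<\ell}(1+y_{j_b})\Big],
\]
where the indices are drawn uniformly without replacement. Drawing them with replacement and dropping the prefactors gives $\sum_{\ell<d}\bar y(1+\bar y)^\ell=K(x,x')-1$. This changes the coefficients of the $\chi_I(x)\chi_I(x')$ by $O(1/p)$ in total. By Lemma~\ref{lem:design} iv), $|L_0\rho-L\rho|_1\lesssim n^{-3/2}$, which is within the errors allowed in i) and ii).
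\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample as in Lemma~\ref{lem:design}. Put $\tau_m=m\lambda\kappa/n$ and $m_0=m(\tau_0)$, so that $\lambda m_0=O(n)$. Let $e_m=\Fl_{\tau_m}-\hat F_m^\lambda$ and $\bar e_m=\langle e_m,1\rangle_n$. On the sample, $R_m=\rho_{\tau_m}+e_m$. Adding a constant to the responses adds it to the tree. Therefore
\begin{equation}\label{eq:rec}
e_{m+1}=e_m-\lambda\big(\bar e_m+\T_m-L\rho_{\tau_m}+o_m\big),\qquad\T_m=\T(\rho_{\tau_m}+e_m-\bar e_m,\xi_{m+1}).
\end{equation}
Here $o_m$ is the discretization error of the linear path. Since $J\K J$ is bounded, $\|o_m\|_\infty+|o_m|_1\lesssim\lambda/n$. Also $\|L\rho_\tau\|_\infty\lesssim n^{-1/2}$ by Lemma~\ref{lem:design} iv).

Let $m_1$ be the minimum of $m_0$ and the first index with $\|e_m\|_n>\eta$. For $m<m_1$, Proposition~\ref{prop:key} applies to $e_m-\bar e_m$ and provides a number $D_m$. Write $\E_m$ for expectation given the first $m$ steps. By point iii),
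\begin{gather*}
|\bar e_m\langle\E_m\T_m,1\rangle_n|\le\bar e_m^2/4+\Ot(k^{-2})+\Ot(\eta)D_m/k,\\
\E_m\|e_{m+1}-e_m\|_n^2\le\lambda^2\big(2\bar e_m^2+\Ot(1+D_m)/k\big).
\end{gather*}
We expand the square in \eqref{eq:rec} and use point i) and $\lambda\le s^3$. This yields
\[
\E_m\|e_{m+1}\|_n^2\le\|e_m\|_n^2-\frac\lambda kD_m+\frac\lambda k\Ot(s^{17/6}).
\]
The last terms sum to $\Ot(s^{11/6})$, and $e_0=0$. Optional stopping gives
\begin{equation}\label{eq:stop}
\Pb(\|e_{m_1}\|_n>\eta)\lesssim s^{11/6}/\eta^2=s^{1/6},\qquad\lambda\,\E\sum_{m<m_1}D_m\lesssim ns^{17/6}.
\end{equation}
Thus $\max_{m\le m_0}\|e_m\|_n\le\eta$ with probability tending to one.

For the error out of sample, write $e_m=P_m-N_m$ with $N_m=\lambda\sum_{i<m}(\T_i-\E_i\T_i)$. By Doob's inequality, point iii) and \eqref{eq:stop},
\[
\E\max_{m\le m_1}\big(\|N_m\|^2+\|N_m\|_n^2\big)\lesssim\lambda n/k\le s^2.
\]
By point ii), \eqref{eq:stop} and the Cauchy--Schwarz inequality,
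\[
\E\max_{m\le m_1}|P_m|_1\lesssim nk^{-1/2}s^{17/12}=\sqrt n\,s^{11/12}.
\]
Hence, with probability tending to one, $\|N_m\|$, $\|N_m\|_n$ and $n^{-1/2}|P_m|_1$ are at most $\eta$ for all $m\le m_0$. Lemma~\ref{lem:design} iii), applied to $P_m$, then gives $\|e_m\|\lesssim\eta$. Finally, $\Fl_\tau$ moves by $\Ot(n^{-1/2})$ between grid points, and $\Ot(\eta)=o(s^{4/5})$. All bounds are uniform in $\lambda\le s^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nosub}]
Fix a large $M$ and then a small $\tau\le1$. The constants in $O(\cdot)$ depend on neither. Given $Y$, the variables $z_j=\sqrt n\langle\tilde Y,x_j\rangle_n$ are i.i.d.\ and asymptotically $\mathcal N(0,\sigma^2)$. With probability tending to one, $\sum_j|z_j|\ge\sigma p/2$, and a positive proportion of the $|z_j|$, depending on $M$, exceed $2M$.

Suppose that $\lambda$ and $m$ satisfy both conditions. For $m'\le m$ we have $\|R_{m'}-\tilde Y\|_n=O(\tau)$, so
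\[
\sum_j\big(\sqrt n\langle R_{m'},x_j\rangle_n-z_j\big)^2=O(\tau^2n).
\]
For small $\tau$, some $j$ therefore has $|\langle R_{m'},x_j\rangle_n|\ge M/\sqrt n$.

Without subsampling, the residuals stay centered and each tree is an orthogonal projection of them. The root split alone ensures $\|\T\|_n\ge M/\sqrt n$, and the step lowers the training error by at least $\lambda\|\T\|_n^2$. By Lemma~\ref{lem:design} ii), $|\T|_1=O(\|\T\|_n)$. The total decrease is $O(\tau)$, so $|\hat F_m^\lambda|_1=O(\tau\sqrt n/M)$.

On the other hand, $\|w_\tau-\tau\tilde Y\|_n=O(\tau^2)$. By \eqref{eq:lin}, \eqref{eq:Kexp} and the first condition, the linear coefficients of $\hat F_m^\lambda$ are within Euclidean distance $O(\tau^2)$ of $(\tau d\sqrt n\,z_j/p)_j$. Hence $|\hat F_m^\lambda|_1\ge\tau\sigma\sqrt n/2-O(\tau^2\sqrt n)$, a contradiction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:err}}

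\begin{proof}[Proof of Theorem~\ref{thm:err}]
By Theorem~\ref{thm:main}, it is enough to treat $\Fl_\tau$. We may take $\theta_0=0$. Put $\hat\Sigma=\X^T\X/n$. All limits below are in probability.

For continuous $\psi$, we have $\langle\psi(\mathbf H)Y,1\rangle_n\to0$. Indeed, the contribution of the noise has conditional variance $O(1/n)$. The signal $\psi(\mathbf H)\X\theta$ has the form $\X\tilde\psi(\hat\Sigma)\theta$. Multiplying the rows of $\X$ by independent signs preserves its law and leaves $\hat\Sigma$ unchanged, and the resulting mean has conditional variance $O(1/n)$.

Together with Lemma~\ref{lem:design} i) and variation of constants, this gives
\[
\|\rho_\tau-e^{-\tau\mathbf H}Y\|_n\to0.
\]
Expand \eqref{eq:lin} with \eqref{eq:Kexp}. The constant coefficient is $\bar Y_n-\langle\K w_\tau,1\rangle_n$, which tends to $0$ by the preceding remarks. By Lemma~\ref{lem:design} iv), the part of degree $q\ge2$ has squared norm $\Ot(np^{-q})\to0$. The vector of linear coefficients is, up to $o(1)$ in Euclidean norm,
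\[
\frac dp\X^T\int_0^\tau e^{-u\mathbf H}Y\,\rmd u=g_\tau(\hat\Sigma)\,\X^TY/n+o(1).
\]

The two errors are therefore, up to $o(1)$,
\[
\|e^{-\tau\mathbf H}(\X\theta+\varepsilon)\|_n^2\quad\text{and}\quad\sigma^2+\big|(g_\tau(\hat\Sigma)\hat\Sigma-\mathrm{Id})\theta+g_\tau(\hat\Sigma)\X^T\varepsilon/n\big|_2^2.
\]
Given $\X$, both have variance $O(1/n)$, so they may be replaced by their conditional means. For continuous $\psi$, the Marchenko--Pastur theorem gives $p^{-1}\mathrm{Trace}\,\psi(\hat\Sigma)\to\int\psi\,\rmd\nu$. Theorem~1 of \cite{BMP07} gives $\theta^T\psi(\hat\Sigma)\theta\to\vartheta^2\int\psi\,\rmd\nu$ for deterministic $\theta$. The formulas follow, since $\X\X^T$ and $\X^T\X$ have the same nonzero eigenvalues. The two expressions are equicontinuous in $\tau$, so the convergence is locally uniform.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:over}]
As $\tau\to\infty$, $g_\tau(z)$ increases strictly to $1/(z+\Lambda_d)$, the filter of ridge regression. With the formula for the training error, this gives i). Completing the square,
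\[
\mathrm{err}_{test}(\tau)=\mathrm{err}_*+\vartheta^2\int z(z+\Lambda_*)\Big(g_\tau(z)-\frac1{z+\Lambda_*}\Big)^2\nu(\rmd z).
\]
Condition \eqref{eq:crit} reads $\Lambda_d\ge\Lambda_*$. It implies $g_\tau(z)<1/(z+\Lambda_*)$ for all $\tau$, so the integrand decreases. If $\Lambda_d<\Lambda_*$, the inequality $1-e^{-x}\ge x/(1+x)$ gives
\[
g_\tau(z)\ge\frac1{z+\Lambda_d+\gamma/(\tau d)}>\frac1{z+\Lambda_*}
\]
for all $z$ once $\tau$ is large, and the integrand then increases. This proves ii).

If $\Lambda_d=\Lambda_*$, the integral tends to $0$. For $d=1$, the test error attains its infimum at a finite $\tau$ by ii). The entire function $g_\tau$ cannot agree with $1/(z+\Lambda_*)$ on an interval, so the integral is positive there. This proves iii).
\end{proof}

\end{document}
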